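\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{condOW}{Condition OW}
\newtheorem*{condL}{Condition L}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\syn}{\operatorname{syn}}
\newcommand{\lab}{\operatorname{lab}}
\newcommand{\pen}{\operatorname{pen}}

\title{Data-driven priors can be computationally necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Priors are often allowed to depend on the data because the resulting posterior is both accurate and easy to compute. Could a well-chosen fixed prior always do the same job? We show that it cannot, even in the normal mean model. If one-way functions exist, then for arbitrarily small $\delta>0$ there is a parameter set in $\RR^n$ on which a normal prior with a data-driven center gives, in polynomial time, a posterior with the minimax squared radius, of order $n^\delta$. On the same set, every fixed prior whose posterior can be approximately sampled in polynomial time has squared radius at least $(2-o(1))n$, which is what the flat prior achieves. The prior is arbitrary, and the sampler need only work on data generated from the model. The existence of one-way functions is also necessary for this theorem. Lower bounds of the same order hold for marginal likelihood empirical Bayes, for penalized likelihood with any penalty, and for all admissible estimators. On a fixed compact nonparametric class, tractable Bayesian and penalized likelihood procedures miss the minimax rate by a power of the sample size, while an empirical prior attains it.
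\end{abstract}

\section{Introduction}
\label{S:intro}

A prior for a high-dimensional parameter has two jobs. The posterior should concentrate around the truth as fast as the problem allows, and it should be possible to compute it. \citet{mw} proposed to do both with an \emph{empirical prior}, one placed where the likelihood is large, and showed that conjugate shapes then give optimal or nearly optimal rates. Their motivating question was whether a data-dependent prior brings any real benefit. Their examples compare well with particular fixed priors, but a skeptic can reply that the right fixed prior has yet to be found.

Much existing theory is on the skeptic's side. Bayes rules and their limits form a complete class \citep{wald,brown}, and priors on nets attain optimal rates under entropy conditions \citep{ggv}. The failure of normal slabs for sparse means is repaired by heavier tails \citep{cv}. Empirical Bayes based on the marginal likelihood behaves, under general conditions, like a good fixed prior \citep{rs,drrs}. To answer the skeptic, one needs a problem in which an empirical prior is accurate and tractable while \emph{no} fixed prior is both.

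The published lower bounds that we know of do not supply one. Posterior computation is hard for particular priors, either for local Markov chains \citep{bmnw} or, if one-way functions exist, for all efficient algorithms \citep{gupta}; see also \citet{mv} and \citet{liu}. Such results leave the statistician free to change the prior. \citet{td} treat broad families of priors, but their hardness comes from maximum likelihood on worst-case data sets. For penalized likelihood there are lower bounds over separable penalties \citep{zwj} and convex penalties \citep{cm}.

Here we construct such a problem, in the model $X\sim\nm_n(\theta^\star,\sigma^2I_n)$. On a suitable parameter set, a conjugate empirical prior attains the minimax rate, whereas no tractable posterior from a fixed prior improves on the flat prior, even in the leading constant. Any fixed prior that makes effective use of the parameter set has an intractable posterior. The argument also covers admissible estimators, so the complete class theorem has no polynomial-time counterpart. The parameter sets are built for the purpose, and we make no claim about classical ones such as Sobolev balls.

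The proof rests on one property of Bayes's formula: moving the data from $x$ to $x'$ tilts the posterior in the direction $x'-x$. So a posterior cannot lean towards $\theta_2$ when $\theta_1$ is true and also towards $\theta_1$ when $\theta_2$ is true. An accurate estimator can do exactly that, provided the two points are close. We build families of nearby parameters, called \emph{siblings}, each of which carries an encrypted hint. The hint is an accurate estimate that leans towards the other siblings, and the data reveal the key to the true sibling's hint only. An empirical prior can be centered at the hint. A fixed-prior posterior has to undo the lean, but the direction of the lean is hidden. The only efficient way to undo it is to follow the data in all $n$ directions, and this lets all the noise back in.

The tilting property is a form of cyclic monotonicity \citep{rock}, which also characterizes truthful mechanisms in economics \citep{rochet}. Our closest conceptual precedents come from that field. \citet{pss} showed that truthfulness can destroy efficient approximability, and the idea of planting a hidden violation of monotonicity appears in the black-box lower bounds of \citet{cil}. Our setting has no oracle and no constraint on the output, and the algorithm sees a noisy copy of the entire parameter.

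Section~\ref{S:main} states the results, first for a high-dimensional parameter set and then for a fixed nonparametric class, and Section~\ref{S:proofs} proves them. Section~\ref{S:examples} applies them to familiar procedures and relates them to the conditions of \citet{mw}. Section~\ref{S:discuss} concludes, and the Appendix contains the proofs for the examples.

\section{Tractable posteriors and their concentration}
\label{S:main}

\subsection{Procedures and algorithms}

Throughout, $X=\theta^\star+\sigma Z$ with $Z\sim\nm_n(0,I_n)$ and $\sigma$ known, and the likelihood is
\[ L_x(\theta)=\exp\{(\ip{\theta}{x}-\tfrac12\|\theta\|^2)/\sigma^2\}. \]
A \emph{procedure} is a sequence, indexed by $n$, of Markov kernels $Q(\cdot\mid x)$ on $\RR^n$. Estimators are identified with point masses. For a constant $\alpha>0$, the \emph{$\alpha$-posterior} of a measure $\Pi_n$ on $\RR^n$ is $Q(d\theta\mid x)\propto L_x(\theta)^\alpha\,\Pi_n(d\theta)$, assumed to be proper for all $x$. The ordinary posterior has $\alpha=1$. A prior is \emph{fixed} if it does not depend on $X$. It may be improper, may depend on $n$, $\sigma$ and the parameter set $\Theta_n$, and may put mass outside $\Theta_n$.

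An \emph{algorithm} is a sequence of randomized Boolean circuits of size polynomial in $n$. It reads the integers $\lfloor 2^pX_j\rfloor$, clipped to $[-4^p,4^p]$, for some $p$ polynomial in $n$, and it returns a vector $S\in\RR^n$ in fixed-point binary. This includes every polynomial-time sampler. The circuits may be designed separately for each $n$, so unlimited work on the prior is allowed before the data arrive. A sequence of distributions $\Lambda_n$ is \emph{samplable} if a polynomial-time machine generates it exactly, in fixed-point binary, from fair bits. We write $\prob_\Lambda$ for probability when $\theta^\star\sim\Lambda_n$.

Given $X$, let $(T,S)$ be any coupling of a draw $T\sim Q(\cdot\mid X)$ with the output $S$ of an algorithm. Following the notion of closeness in \citet{gupta}, call $Q$ \emph{tractable} if, for some algorithm and coupling,
\[ \sup_{\theta^\star\in\Theta_n}\prob_{\theta^\star}(\|T-S\|>\sigma)\to0. \]
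Our lower bounds concern the event that the draw is both accurate and successfully computed,
\[ \Ev(\rho)=\{\|T-\theta^\star\|\le\rho,\ \|T-S\|\le\sigma\}. \]
Suppose that $\prob_\Lambda\{\Ev(\rho_n)\}\to0$ for all algorithms and couplings. Then a tractable $Q$ puts vanishing mass within distance $\rho_n$ of the truth, for most $\theta^\star$ under $\Lambda_n$. Conversely, if $Q$ concentrates at rate $\rho_n$, then every algorithm fails to sample it with probability tending to one.

Two conditions are needed. The first is the standard minimal assumption of cryptography.

\begin{condOW}
There is a polynomial-time function $f$ on bit strings such that every polynomial-size family of circuits, given $f(U)$ with $U$ uniform on $\{0,1\}^\lambda$, finds a preimage with probability $\lambda^{-\omega(1)}$.
\end{condOW}

The second describes the likelihood-based procedures to which the lower bounds apply.

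\begin{condL}
There are a constant $\alpha>0$, a slack $\xi_n\ge0$ and functions $\Psi=\Psi_n:\RR^n\to\RR$ such that, for all $x,x'\in\RR^n$,
\[ \log\int e^{\alpha\ip{\theta}{x'-x}/\sigma^2}\,Q(d\theta\mid x)\le\Psi(x')-\Psi(x)+\xi_n. \]
\end{condL}

The $\alpha$-posterior of any fixed prior satisfies Condition~L with equality, with $\xi_n=0$ and $\Psi(x)=\log\int L_x^\alpha\,d\Pi_n$. By Jensen's inequality, if $Q$ satisfies the condition then so does its mean. More examples are given in Section~\ref{S:examples}.

\subsection{A high-dimensional parameter set}

\begin{thm}
\label{thm:main}
Assume Condition~OW and fix a rational $\delta\in(0,1)$. There exist compact sets $\Theta_n\subset\RR^n$, samplable distributions $\Lambda_n$ on $\Theta_n$, a polynomial-time estimator $\hat\theta_n$ and numbers $r_n\asymp n^{\delta/2}$ with the following properties. Let $\eps\in(0,1)$, and let $\sigma=\sigma_n\le1$ satisfy $n\sigma^2/r_n^2\to\infty$.
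\begin{enumerate}
\item[(a)] The posterior $\Pi^n$ of the empirical prior $\nm_n(\hat\theta_n,n^{-1}r_n^2I_n)$ is tractable, and
\[ \sup_{\theta^\star\in\Theta_n}\E_{\theta^\star}\Pi^n\{\theta:\|\theta-\theta^\star\|^2>(2+\eps)r_n^2\}\to0. \]
The rate is optimal: every estimator $\tilde\theta$, tractable or not, satisfies
\[ \inf_{\theta^\star\in\Theta_n}\prob_{\theta^\star}\{\|\tilde\theta-\theta^\star\|\le(1-\eps)r_n\}\to0. \]
\item[(b)] If $Q$ satisfies Condition~L with $\xi_n=o(r_n^2/\log n)$, then for every algorithm and coupling,
\[ \prob_\Lambda\{\Ev(\rho_n)\}\to0,\qquad\rho_n^2=(1-\eps)\,n\sigma^2. \]
\item[(c)] If $Q$ is the $\alpha$-posterior of any sequence of fixed priors, then the same conclusion holds with $\rho_n^2=(1+\alpha^{-1}-\eps)\,n\sigma^2$.
\end{enumerate}
\end{thm}

\begin{proof}
Given in Section~\ref{SS:proof1}.
\end{proof}

\begin{remark}
The constants in (b) and (c) are sharp. The $\alpha$-posterior of the flat prior is $\nm_n(X,\alpha^{-1}\sigma^2I_n)$, which is tractable and has squared radius asymptotic to $(1+\alpha^{-1})n\sigma^2$. Its mean $X$ has squared error asymptotic to $n\sigma^2$. The obstruction is purely computational, since Proposition~\ref{prop:mw} exhibits, for $\sigma=1$, a fixed prior whose posterior concentrates at rate $r_n$.
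\end{remark}

\begin{remark}
The set $\Theta_n$ does not depend on $\sigma$. The mean of $R$ replicates with unit variance has $\sigma^2=1/R$, so the theorem covers every $R=o(n^{1-\delta})$. A tractable fixed-prior posterior thus needs order $n^{1-\delta}$ replicates to match what the empirical prior achieves with one.
\end{remark}

The hypothesis of Theorem~\ref{thm:main} cannot be weakened.

\begin{thm}
\label{thm:converse}
Suppose that Condition~OW fails, and let $\sigma=1$. If $\Lambda_n$ is samplable and some estimator satisfies $\prob_\Lambda(\|\tilde\theta-\theta^\star\|\le\rho_n)\to1$, then the posterior of the fixed prior $\Lambda_n$ satisfies $\limsup_n\prob_\Lambda\{\Ev(2\rho_n)\}=1$ for some algorithm and coupling. Hence the conclusion of Theorem~\ref{thm:main}, for any one $\delta$, is equivalent to Condition~OW.
\end{thm}

\begin{proof}
Given in Section~\ref{SS:proof2}.
\end{proof}

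\subsection{A fixed nonparametric class}

The sets in Theorem~\ref{thm:main} change with $n$ and have large diameter. A separation also occurs in the usual nonparametric setting. Let $\Theta\subset\ell^2$ be a fixed set of coefficient sequences, let $\Theta_n$ be its projection on the first $n$ coordinates, and take $\sigma=n^{-1/2}$. This is the sequence form of nonparametric regression with $n$ observations.

\begin{thm}
\label{thm:np}
Assume Condition~OW. Let $\beta>\frac12$, $\kappa>\beta/(2\beta+2)$ and $\eps_n=n^{-\beta/(2\beta+1)}$. There is a compact set $\Theta\subset\ell^2$ with the following properties.
\begin{enumerate}
\item[(a)] The minimax rate over $\Theta_n$ is $\eps_n$. An empirical prior of the form $\nm_n(\hat\theta_n,n^{-1}\eps_n^2I_n)$ has a tractable posterior that concentrates at this rate, uniformly over $\Theta_n$.
\item[(b)] There are distributions $\Lambda_n$ on $\Theta_n$ such that
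\[ \limsup_n\prob_\Lambda\{\Ev(n^{-\kappa})\}\le\tfrac12 \]
for every $Q$ satisfying Condition~L with $\xi_n=O(1)$, every algorithm and every coupling. In particular, no tractable fixed-prior posterior concentrates uniformly within radius $n^{-\kappa}$.
\end{enumerate}
\end{thm}

\begin{proof}
Given in Section~\ref{SS:proof3}.
\end{proof}

For $\beta=1$, the empirical prior attains $n^{-1/3}$, while tractable fixed-prior posteriors are held to an exponent as close to $1/4$ as we like.

\section{Proofs}
\label{S:proofs}

\subsection{Preliminary lemmas}

The first lemma says that a likelihood-based procedure can lean away from the truth at essentially only one member of a family. It is the only place where Condition~L is used.

\begin{lem}
\label{lem:tilt}
Let $Q$ satisfy Condition~L, let $\theta_1,\ldots,\theta_M,o,z\in\RR^n$ and $\Delta>0$, and put
\[ A_i=\{\theta:\ip{\theta-o}{\theta_j-\theta_i}\ge\Delta\text{ for all }j\ne i\}. \]
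Then $M^{-1}\sum_iQ(A_i\mid\theta_i+z)\le M^{-1}+e^{\xi_n-\alpha\Delta/\sigma^2}$.
\end{lem}

\begin{proof}
Let $\psi_i=\Psi(\theta_i+z)-\alpha\ip{o}{\theta_i}/\sigma^2$, and choose $j$ to minimize $\psi_j$. For $i\ne j$, Markov's inequality and Condition~L give
\[ Q(A_i\mid\theta_i+z)\le e^{-\alpha\Delta/\sigma^2}\int e^{\alpha\ip{\theta-o}{\theta_j-\theta_i}/\sigma^2}Q(d\theta\mid\theta_i+z)\le e^{-\alpha\Delta/\sigma^2+\psi_j-\psi_i+\xi_n}. \]
Now use $\psi_j\le\psi_i$, and bound the term $i=j$ by one.
\end{proof}

Next we give each sibling a \emph{name}, a long bit string that encodes its key. The names will differ from one another in a few unpredictable places. The device is the Hamming syndrome, used as in matrix embedding in steganography.

Fix positive integers $K,t$ and a power of two $M<2^{Kt}$. For a bit string $v$ indexed by $\{1,\ldots,K\}\times\FF_2^t$, let
\[ \syn(v)=\Bigl(\sum_{z\in\FF_2^t}v_{b,z}\,z\Bigr)_{b\le K}\in(\FF_2^t)^K. \]
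For $J\in(\FF_2^t)^K$, let $e(J)$ be the string with ones exactly at the positions $(b,J_b)$. Then $\syn\{v\oplus e(J)\}=\syn(v)\oplus J$, where $\oplus$ is addition modulo two. A name is a pair $y=(y',y'')$ of such strings, so its length is $m=2K2^t$. Its \emph{label} is $\lab(y)=\syn(y')\oplus\syn(y'')$. We read a label as a pair $(i,k)$, with an index $i\in\{1,\ldots,M\}$ and a key $k\in\{0,1\}^\lambda$, where $\lambda=Kt-\log_2M$.

Draw keys $k_1,\ldots,k_M$, a name $y_0$, and $J_1',\ldots,J_M'\in(\FF_2^t)^K$, all independent and uniform. Set
\begin{equation}
\label{eq:names}
J_i''=J_i'\oplus(i,k_i)\oplus\lab(y_0),\qquad y_i=y_0\oplus\bigl(e(J_i'),e(J_i'')\bigr).
\end{equation}
Then $\lab(y_i)=(i,k_i)$, and $y_i$ differs from $y_0$ in exactly $2K$ places.

\begin{lem}
\label{lem:names}
Fix $i\in\{1,\ldots,M\}$. The pair $(y_i,k_i)$ is independent of $(k_j)_{j\ne i}$. Suppose that $u\in\RR^m$ satisfies $\|u\|\le R$ and is a function of $(y_i,k_1,\ldots,k_M)$ and of variables independent of the construction \eqref{eq:names}. Then
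\[ \E\max_{1\le j\le M}|\ip{u}{y_j-y_i}|\le2MKR/\sqrt m. \]
\end{lem}

\begin{proof}
Since $J_i''=\syn(y_i')\oplus(i,k_i)\oplus\syn(y_0'')$, the name $y_i$ is a function of $(y_i',y_0'',k_i)$. The variables $y_i',y_0'',k_1,\ldots,k_M,J_1',\ldots,J_M'$ are independent, because $y_0'$ is uniform. This proves the first claim and shows that $(J_j')_j$ is independent of $u$.

The $J_j''$ are also independent and uniform given $y_0$ and the keys. So the construction is symmetric in the two halves, and $(J_j'')_j$ is independent of $u$ as well. Writing $|u|$ for the vector of absolute values,
\[ \E\max_j|\ip{u}{y_j-y_i}|\le\sum_{j=1}^M\E\bigl\langle|u|,(e(J_j'),e(J_j''))\bigr\rangle=M2^{-t}\,\E\|u\|_1\le M2^{-t}\sqrt m\,R. \]
Finally, $2^{-t}=2K/m$.
\end{proof}

Condition~OW implies that a pseudorandom generator $G$ exists \citep[see also][Ch.~3]{goldreich}, by the theorem of \citet{hill}. That is, $G$ stretches a key in $\{0,1\}^\lambda$ to any requested length in polynomial time and has the following property. For each $C$ and all large $\lambda$, no circuit of size $\lambda^C$ distinguishes the output on a uniform key, of length at most $\lambda^C$, from a uniform string with advantage above $\lambda^{-C}$.

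\begin{lem}
\label{lem:pad}
Suppose that $M\le n$ and $\lambda\ge n^c$ for a constant $c>0$. Let $V$ be a collection of variables, independent of the construction \eqref{eq:names}, that includes strings $w_1,\ldots,w_M$ of polynomial length. Put $h_j=w_j\oplus G(k_j)$ and fix $i$. Suppose that, for each value of $(V,y_i,k_i)$, an event is decided from $(h_1,\ldots,h_M)$ by a circuit of size at most $n^C$. Then replacing $(h_j)_{j\ne i}$ by independent uniform strings changes its probability by $o(1)$, uniformly in $i$.
\end{lem}

\begin{proof}
Condition on $(V,y_i,k_i)$. By Lemma~\ref{lem:names}, the other keys remain independent and uniform. Replace the strings $G(k_j)$, $j\ne i$, by uniform strings one at a time. For large $n$, each of these $M-1$ steps changes the conditional probability by at most $n^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{SS:proof1}

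Take $n$ large. Let $\tau$ be the largest integer power of two with $n\tau^2\le n^\delta$, and put
\[ r=r_n=\tau\sqrt n,\qquad\omega=\tau/\sigma. \]
The hypothesis on $\sigma$ says that $\omega\to0$. Let $M$ be the power of two in $[\log n,2\log n)$, let $K=\lceil n^{\delta/2}\rceil$, and let $t$ be the largest integer with $m=2K2^t\le n/\log n$. Then $m\asymp n/\log n$ and $\lambda\ge n^{\delta/2}$. Split the coordinates into a header block of length $m$, a name block of length $m$, and a payload block of length $N=n-2m$. Superscripts $(1),(2),(3)$ refer to these blocks.

\emph{The parameter set.} Choose an integer $q$ with $n^2\le2^q<2n^2$. Identify vectors in $(\tau/M)\{0,\ldots,2^{q+2}-1\}^N$ with strings of $N(q+2)$ bits. A \emph{header} $h$ is a vector of $m$ nonnegative integers with $\lceil MN(q+2)/m\rceil$ bits each. Its first $MN(q+2)$ bits are read as $M$ strings $h_1,\ldots,h_M$. For a header $h$ and a name $y$ with $\lab(y)=(i,k)$, define the \emph{center}
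\[ \mu(h,y)=\bigl(Mh,\;My,\;h_i\oplus G(k)\bigr)\in\RR^n. \]
The parameter set is a union of small cubes,
\[ \Theta_n=\bigcup_{h,y}\bigl\{\mu(h,y)+[-\tau,\tau]^n\bigr\}. \]
Let $(\hat h,\hat y)$ be the header and name nearest to $(X^{(1)},X^{(2)})/M$, found by coordinatewise rounding, and set $\hat\theta_n=\mu(\hat h,\hat y)$. Since $\tau,\sigma\le1$,
\begin{equation}
\label{eq:round}
\sup_{\theta^\star\in\Theta_n}\prob_{\theta^\star}(\hat\theta_n\text{ is not the center of the cube containing }\theta^\star)\le4m\,e^{-(M/2-1)^2/2}.
\end{equation}
This bound vanishes faster than any power of $n$.

\emph{The siblings.} Draw names as in \eqref{eq:names}. Independently, draw $g_1,\ldots,g_M$ uniformly from $\{-\tau,\tau\}^N$, and $c$ uniformly from $(\tau/M)\{2^q,\ldots,2^{q+1}-1\}^N$. The hint of sibling $i$ is
\[ a_i=c-(1-M^{-1})g_i, \]
which lies on the grid identified with bit strings above. Let $h$ be the header with $h_i=a_i\oplus G(k_i)$ for all $i$ and with any remaining bits zero. Put
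\begin{align*}
\mu_i&=\mu(h,y_i)=(Mh,\;My_i,\;a_i),\\
\theta_i&=\mu_i+(0,0,g_i)=(Mh,\;My_i,\;c+M^{-1}g_i)\in\Theta_n.
\end{align*}
Let $I$ be an independent uniform index, and let $\Lambda_n$ be the law of $\theta^\star=\theta_I$. This law is samplable.

The next lemma shows that an algorithm can move from the hint towards the true sibling only by fitting the noise.

\begin{lem}
\label{lem:blind}
Fix an algorithm and a constant $C$. Let $u=S-\mu_I$ if $\|S-\mu_I\|\le C\sigma\sqrt n$, and let $u=0$ otherwise. Then
\[ \max_{j\ne I}\Bigl|\ip{u}{\theta_j-\theta_I}+\frac{r^2}{M}\,\frac{\ip{u}{Z}}{n\sigma}\Bigr|=o_P(r^2/M). \]
\end{lem}

\begin{proof}
Condition on $I=i$; all bounds below are uniform in $i$. We have
\[ \ip{u}{\theta_j-\theta_i}=M\ip{u^{(2)}}{y_j-y_i}+M^{-1}\ip{u^{(3)}}{g_j-g_i}. \]
The vector $u$ is a function of $y_i$, the keys, $c$, the $g_j$, $Z$ and the random bits of the algorithm. By Lemma~\ref{lem:names}, the first term is therefore $O_P(M^2K\sqrt{n/m})=o_P(r^2/M)$, uniformly in $j$. Also $r^2/(n\sigma)=\tau\omega$, and
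\[ \tau\omega\,\bigl|\ip{u}{Z}-\ip{u^{(3)}}{Z^{(3)}}\bigr|=O_P(\tau^2\sqrt{nm})=o_P(r^2). \]
Put $v_i=g_i-\tau\omega Z^{(3)}$, and $v_j=g_j$ for $j\ne i$. It remains to prove that
\begin{equation}
\label{eq:blind}
\max_{1\le j\le M}|\ip{u^{(3)}}{v_j}|=o_P(r^2).
\end{equation}

We first remove the other siblings' hints. We may restrict to $\|Z\|_\infty\le n$ and round $v_i$ to multiples of $2^{-q}$, which changes the inner product by $o(1)$. Let $V$ consist of $c$, the $g_j$ and $a_j$, $Z$ and the random bits. Given $(V,y_i,k_i)$, a polynomial-size circuit can compute from $h$ the input of the algorithm, then $S$ and $u$, and then decide whether the maximum in \eqref{eq:blind} exceeds a given threshold. By Lemma~\ref{lem:pad}, we may assume that the $h_j$, $j\ne i$, are independent uniform strings.

Now $u$ is a function of $a_i$, of $W=g_i+\sigma Z^{(3)}$, and of variables independent of $(c,g_1,\ldots,g_M,Z^{(3)})$. Each coordinate of $a_i$ is the corresponding coordinate of $c$ shifted by $M-1$ grid steps. So the total variation distance between the laws of $(a_i,g_1,\ldots,g_M)$ and $(c,g_1,\ldots,g_M)$ is at most $NM2^{-q}=o(1)$. We may therefore also assume that $a_i$ is independent of the $g_j$.

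Condition on $a_i$, $W$ and the independent variables, so that $u$ is fixed. The coordinates of the $g_j$ are then independent, with variances at most $\tau^2$. The conditional mean of $g_j$ is $\bar g_j=0$ for $j\ne i$, and $\bar g_i=\tau\tanh(\tau W/\sigma^2)$ coordinatewise. For $\eta>0$, Chebyshev's inequality gives
\[ \prob\Bigl(\max_j|\ip{u^{(3)}}{g_j-\bar g_j}|>\eta r^2\Bigr)\le\frac{M\tau^2C^2n}{\eta^2r^4}=\frac{MC^2}{\eta^2r^2}\to0. \]
The coordinates of $\tau W/\sigma^2$ have the form $\omega z\pm\omega^2$, with $z$ a coordinate of $Z^{(3)}$, and
\[ |\tanh(\omega z\pm\omega^2)-\omega z|\le\omega^2+|\omega z|^3/3. \]
Hence $\|\bar g_i-\tau\omega Z^{(3)}\|=O_P(\tau\omega^2\sqrt n)$. The inner product of this vector with $u^{(3)}$ is $O_P(\omega r^2)=o_P(r^2)$, which proves \eqref{eq:blind}.
\end{proof}

For the constant in part~(c) we need a fact that involves no computation: a posterior that fits the noise must also be spread out.

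\begin{lem}
\label{lem:spread}
Let $\Gamma,v>0$ satisfy $\Gamma<v/\alpha+v^2$, and let $T$ be drawn from the $\alpha$-posterior of a fixed prior. Then, uniformly over the prior, $\theta^\star$ and $\sigma$,
\[ \prob_{\theta^\star}\bigl\{\|T-\theta^\star\|^2\le\Gamma n\sigma^2,\ \ip{T-\theta^\star}{Z}\ge vn\sigma\bigr\}\to0. \]
\end{lem}

\begin{proof}
By translation and scaling, take $\theta^\star=0$ and $\sigma=1$. Let $\nu$ be the restriction of $e^{-\alpha\|\theta\|^2/2}\Pi_n(d\theta)$ to the ball $\|\theta\|^2\le\Gamma n$. This measure is finite, and we may assume it is nonzero. For $b>0$, put
\[ F(b)=\log\int e^{b\ip{Z}{\theta}}\,\nu(d\theta),\qquad f(b)=\E F(b). \]
For any $\gamma>0$, the posterior mass of the event in the lemma is at most
\begin{equation}
\label{eq:chernoff}
\exp\{-\gamma vn+F(\alpha+\gamma)-F(\alpha)\}.
\end{equation}
Let $\bar\theta_b$ and $\Sigma_b$ be the mean and covariance of the distribution proportional to $e^{b\ip{Z}{\theta}}\nu(d\theta)$. Stein's identity and the Cauchy--Schwarz inequality give
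\[ f'(b)=\E\ip{Z}{\bar\theta_b}=b\,\E\operatorname{tr}\Sigma_b\le b\,(\Gamma n-\E\|\bar\theta_b\|^2),\qquad f'(b)^2\le n\,\E\|\bar\theta_b\|^2. \]
So $\phi=f'(b)/n$ satisfies $\phi/b+\phi^2\le\Gamma$.

Choose $\gamma>0$ and $v'\in(0,v)$ with $\Gamma<v'/(\alpha+\gamma)+v'^2$. Then $f'\le v'n$ on $[\alpha,\alpha+\gamma]$. As a function of $Z$, $F(b)$ is Lipschitz with constant $b\sqrt{\Gamma n}$, so its variance is at most $b^2\Gamma n$ by the Gaussian Poincar\'e inequality. The exponent in \eqref{eq:chernoff} is therefore at most $-\gamma(v-v')n+O_P(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), put $w=\tau^2/(\tau^2+\sigma^2)$, so that $w\to0$. The posterior is
\[ \Pi^n=\nm_n\bigl(\hat\theta_n+w(X-\hat\theta_n),\,w\sigma^2I_n\bigr), \]
which is tractable. Write $\theta^\star=\mu+g$, with $\mu$ the center of its cube, so that $\|g\|\le r$. Outside the event in \eqref{eq:round},
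\[ T-\theta^\star=-(1-w)g+w\sigma Z+\sqrt w\,\sigma Z', \]
where $Z'$ is an independent copy of $Z$. The right side is normal, with mean of norm at most $r$ and covariance at most $(1+w)\tau^2I_n$. Its squared norm is at most $\{2+o_P(1)\}r^2$, uniformly in $\theta^\star$.

For optimality, fix a center $\mu$ and let $g$ be uniform on $\{-\tau,\tau\}^n$. If $\|\tilde\theta-\theta^\star\|\le(1-\eps)r$, then $u=\tilde\theta-\mu$ has $\|u\|\le2r$ and $\ip{u}{g}\ge\eps r^2$. As in Lemma~\ref{lem:blind}, $\|\E(g\mid X)\|=O_P(\omega r)$. So on $\{\|u\|\le2r\}$, the conditional mean of $\ip{u}{g}$ given $(X,u)$ is $O_P(\omega r^2)$, and its conditional variance is at most $4r^4/n$. The event therefore has vanishing probability on average over $g$.

For (b) and (c), we show that for all constants $\Gamma>0$ and $\eta\in(0,1)$,
\begin{equation}
\label{eq:fit}
\prob_\Lambda\bigl[\Ev(\sigma\sqrt{\Gamma n})\cap\{\ip{T-\theta^\star}{Z}\le(1-\eta)n\sigma\}\bigr]\to0.
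\end{equation}
Put $o=(Mh,My_0,c)$ and write
\[ T-o=(\mu_I-o)+(S-\mu_I)+(T-S). \]
We bound the inner product of each part with $\theta_j-\theta_I$, uniformly in $j\ne I$, on the event in \eqref{eq:fit}.

First, $\max_{j\ne I}|\ip{g_I}{g_j}|=O_P(\tau^2\sqrt{Mn})$ and $N/n\to1$, so
\[ \ip{\mu_I-o}{\theta_j-\theta_I}\ge-2KM^2+\frac{1-M^{-1}}{M}\bigl(N\tau^2-\ip{g_I}{g_j}\bigr)=\{1-o_P(1)\}\frac{r^2}{M}. \]
Second, $S-\mu_I$ is within $\sigma+r=o(\sigma\sqrt n)$ of $T-\theta^\star$. It therefore equals the vector $u$ of Lemma~\ref{lem:blind} with $C=\sqrt\Gamma+1$, and $\ip{u}{Z}\le\{1-\eta+o_P(1)\}n\sigma$. That lemma gives
\[ \ip{S-\mu_I}{\theta_j-\theta_I}\ge-\{1-\eta+o_P(1)\}\frac{r^2}{M}. \]
Third, $|\ip{T-S}{\theta_j-\theta_I}|\le\sigma(2M\sqrt K+2r/M)=o(r^2/M)$.

Adding these bounds shows that, apart from an event of vanishing probability, the event in \eqref{eq:fit} implies $T\in A_I$, where $A_I$ is as in Lemma~\ref{lem:tilt} with $\Delta=\eta r^2/(2M)$. Apply that lemma conditionally on $(\theta_1,\ldots,\theta_M,o,Z)$, which is independent of $I$. Since $\sigma\le1$ and $\xi_n=o(r^2/M)$,
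\[ \prob_\Lambda(T\in A_I)\le M^{-1}+\exp\{\xi_n-\alpha\eta r^2/(2M)\}\to0. \]
This proves \eqref{eq:fit}.

Part (b) follows by taking $\Gamma=1-\eps$ and $\eta=\eps/3$. Indeed, on $\Ev(\sigma\sqrt{\Gamma n})$ we have $\ip{T-\theta^\star}{Z}\le\sigma\sqrt{\Gamma n}\,\|Z\|$, and $\|Z\|/\sqrt n\to1$ in probability. For part (c), take $\Gamma=1+\alpha^{-1}-\eps$ and choose $\eta$ so small that $v=1-\eta$ satisfies $\Gamma<v/\alpha+v^2$. Then combine \eqref{eq:fit} with Lemma~\ref{lem:spread}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
\label{SS:proof2}

We use the theorem of \citet{il} on distributional inversion, in its circuit form. Suppose that Condition~OW fails, that $f_n$ is computable in polynomial time, and that $U$ is a uniform string of polynomial length. Then there are polynomial-size randomized circuits $D_n$ such that, for infinitely many $n$, the laws of $(U,f_n(U))$ and $(D_n(f_n(U)),f_n(U))$ are within $1/n$ in total variation.

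\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Under $\prob_\Lambda$, the pairs $(T,X)$ and $(\theta^\star,X)$ have the same law. Both $T$ and $\theta^\star$ are thus within $\rho_n$ of $\tilde\theta$ with probability tending to one, and so $\prob_\Lambda(\|T-\theta^\star\|\le2\rho_n)\to1$.

For some polynomial $p_0$, the support of $\Lambda_n$ lies in $2^{-p_0}\mathbb Z^n$ and in the ball of radius $2^{p_0}$. Put $p=p_0+n$ and
\[ \tilde X=2^{-p}\lfloor2^pX\rfloor=\theta^\star+2^{-p}\lfloor2^pZ\rfloor. \]
If $x$ and $x'$ lie in the same rounding cell, then $|\ip{\theta}{x-x'}|\le\sqrt n\,2^{-n}$ on the support. So the posteriors given $X$ and given $\tilde X$ are within $o(1)$ in total variation.

The rounded noise can be generated in polynomial time up to total variation $o(1)$, by inverting the normal distribution function to polynomially many bits. Hence $(\theta^\star,\tilde X)$ is within $o(1)$ of $(\vartheta_n(U),f_n(U))$ for polynomial-time maps $\vartheta_n$ and $f_n$. Take $S=\vartheta_n(D_n(\tilde X))$. Along a subsequence, $(S,\tilde X)$ and $(\theta^\star,\tilde X)$ are within $o(1)$ in total variation. A maximal coupling given $X$ then has $\prob_\Lambda(T=S)\to1$ along that subsequence.

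For the last assertion, Theorem~\ref{thm:main}(a) supplies a randomized estimator with $\rho_n=2r_n$. Since $4r_n=o(\sqrt n)$, what we have just proved is incompatible with Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}
\label{SS:proof3}

In a compact class the header must be much shorter than the payload it describes. For this we use the distributed point functions of \citet{gi}, with the key length obtained by \citet{bgi}. Under Condition~OW, there is a polynomial-time randomized map that takes a security parameter $\lambda$ and a position $U\in\{1,\ldots,B\}$, with $B$ a power of two, and returns two \emph{shares} of $O(\lambda\log B)$ bits each. For $B$ polynomial in $\lambda$, they have two properties.
\begin{itemize}
\item Each share expands, deterministically and in polynomial time, to a string in $\{0,1\}^B$. The two expansions differ exactly at position $U$.
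\item The laws of either single share under any two positions can be distinguished by polynomial-size circuits only with advantage smaller than every inverse power of $\lambda$.
\end{itemize}

Choose $\zeta\in(0,\frac1{10})$ so small that
\begin{equation}
\label{eq:zeta}
\frac{\beta+\zeta/2}{2\beta+2-4\zeta}<\kappa.
\end{equation}
The coordinates are divided into consecutive \emph{levels}, one for each sufficiently large power of two $d$. At level $d$, choose integer powers of two
\[ s\asymp d^{-\beta-1/2},\quad\tau\asymp d^{-\beta-1+2\zeta},\quad K\asymp d^{\zeta},\quad P\asymp d^{1-2\zeta},\quad B\asymp d^{1-3\zeta}. \]
These satisfy
\begin{equation}
\label{eq:sizes}
ds^2\asymp d^{-2\beta},\qquad PB\tau^2\asymp d^{-2\beta-\zeta},\qquad Ks^2=o(P\tau^2).
\end{equation}
Use names with $M=2$ and $m=2K2^t=d$, so that $\lambda\asymp d^\zeta\log d$. Then $P$ shares take $O(d^{1-\zeta}\log^2d)\le d/2$ bits.

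A header is now a string $h=(h_1,h_2)\in\{0,1\}^d$ with halves $h_1,h_2$. If $\lab(y)=(i,k)$, read $h_i\oplus G(k)$ as $P$ shares belonging to party $i$. Let $a(h,y)\in\{0,1\}^{PB}$ be the concatenation of their expansions, with malformed shares expanding to zero. Define
\[ \Theta^{[d]}=\bigl\{(sh,sy,\tau a'):h,y\in\{0,1\}^d,\ a'\in\{0,1\}^{PB},\ \|a'-a(h,y)\|^2\le P\bigr\}, \]
and let $\Theta=\prod_d\Theta^{[d]}$. Each factor is finite and has squared norm $O(d^{-2\beta})$, so $\Theta$ is compact in $\ell^2$. The levels up to $d$ occupy $O(d^2)$ coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:np}(a)]
Put $d_n=n^{1/(2\beta+1)}$, so that $d_n/n=d_n^{-2\beta}=\eps_n^2$. Since $\beta>\frac12$, all levels with $d=O(d_n)$ are fully observed. Define $\hat\theta_n$ in three parts.
\begin{itemize}
\item On the headers and names of levels $d\le d_n$, use $X$. With probability tending to one, the squared error is $O(d_n/n)$.
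\item At levels $d\le d_n/\log n$ we have $s/\sigma\gtrsim\log n$. So rounding recovers $(h,y)$ on the event $\|Z\|_\infty<2\sqrt{\log n}$, whose probability tends to one. Estimate the payload by $\tau a(h,y)$ plus the residual, hard-thresholded at $2\sigma\sqrt{\log n}$. On that event the squared error at each level is at most $16P\sigma^2\log n$, and these errors sum to $o(d_n/n)$.
\item Estimate all other coordinates by zero. By \eqref{eq:sizes}, this costs $O(d_n^{-2\beta})$ for headers and names, and $O\{(d_n/\log n)^{-2\beta-\zeta}\}=o(d_n^{-2\beta})$ for payloads.
\end{itemize}
Thus $\|\hat\theta_n-\theta^\star\|=O(\eps_n)$ with probability tending to one, uniformly over $\Theta_n$. A posterior draw is $\hat\theta_n+w(X-\hat\theta_n)+\sqrt w\,\sigma Z'$ with $w=\eps_n^2/(1+\eps_n^2)$. It is tractable, and it is within $2\eps_n$ of $\hat\theta_n$ with probability tending to one.

For the minimax lower bound, take the first level with $ns^2\le1/100$, so that $d\asymp d_n$. Fix the name and all other levels, and set $a'=a(h,y)$. By the Varshamov--Gilbert bound there are at least $2^{d/8}$ headers at pairwise Hamming distance at least $d/8$. By \eqref{eq:sizes}, the corresponding parameters have squared distances between $ds^2/8$ and $2ds^2$. Their Kullback--Leibler divergences are at most $d/100$, and Fano's inequality gives a lower bound of order $s\sqrt d\asymp\eps_n$.
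\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}(b)]
Take the first level with $\tau\le\sigma$. Then $\tau\asymp\sigma$ and $n\asymp d^{2\beta+2-4\zeta}$, so the level is fully observed and $\lambda\ge n^c$ for some $c>0$. By \eqref{eq:zeta} and \eqref{eq:sizes},
\[ R:=n^{-\kappa}+\sigma+\tau\sqrt P=o(\tau\sqrt{PB}). \]
Fix the other levels arbitrarily and omit them from the notation.

Draw names as in \eqref{eq:names}. Independently, draw uniform positions $U_1,\ldots,U_P$ and a pair of shares for each. Let $w_i$ be the concatenation of the shares of party $i$, padded to $d/2$ bits. Put $h_i=w_i\oplus G(k_i)$ and $a_i=a(h,y_i)$. Then $a_1$ and $a_2$ differ exactly at the $P$ positions $(b,U_b)$. For $\{i,j\}=\{1,2\}$, set
\[ \theta_i=(sh,sy_i,\tau a_j),\qquad\mu_i=(sh,sy_i,\tau a_i),\qquad o=\tfrac12(\theta_1+\theta_2). \]
So each sibling's hint is the other's payload. Let $\Lambda_n$ be the law of $\theta_I$ for a uniform index $I$, and condition on $I=i$. By \eqref{eq:sizes},
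\begin{equation}
\label{eq:lean}
\ip{\mu_i-o}{\theta_j-\theta_i}\ge\tfrac12P\tau^2-2Ks^2=\{\tfrac12-o(1)\}P\tau^2.
\end{equation}

Let $u$ be the part of $S-\mu_i$ on this level if its norm is at most $R$, and zero otherwise. We claim that
\begin{equation}
\label{eq:blind2}
\ip{u}{\theta_j-\theta_i}=o_P(P\tau^2).
\end{equation}
By Lemma~\ref{lem:names}, the name block contributes $O_P(sKR/\sqrt d)$. This is $o_P(Ks^2)$, because $R=o(s\sqrt d)$. The payload block contributes at most $\tau Y$ in absolute value, where $Y=\sum_b|u^{(3)}_{b,U_b}|$. So it suffices to show that $\prob(Y>\eta P\tau)\to0$ for each $\eta>0$.

Once the noise is fixed, each coordinate of $X$ takes one of two values, and both can be built into a circuit. Lemma~\ref{lem:pad} therefore lets us replace $h_j$ by a uniform string. After this, the data depend on the shares only through $w_i$, since $a_j$ is $a_i$ with the positions $(b,U_b)$ flipped. Given the positions and all variables other than the shares, the event is decided from $w_i$ by a polynomial-size circuit. Replace the $P$ shares in $w_i$, one at a time, by shares generated for the position $1$, while still flipping the payload at $(b,U_b)$. This changes the probability by $o(1)$, and it makes $w_i$ and $a_i$ independent of $U=(U_1,\ldots,U_P)$.

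In the resulting experiment, put $\omega=\tau/\sigma\le1$ and
\[ W_{b,v}=\{1-2(a_i)_{b,v}\}\,\{X^{(3)}_{b,v}-\tau(a_i)_{b,v}\}/\sigma. \]
Given $U$, these variables are independent and $\nm(\omega1\{v=U_b\},1)$. Moreover, $u$ is a function of $W$ and of variables independent of $(U,W)$. Let
\[ \pi_{b,v}=\prob(U_b=v\mid W)=\frac{e^{\omega W_{b,v}}}{\sum_{v'}e^{\omega W_{b,v'}}}. \]
Dropping the term $v'=U_b$ from the denominator and using the inequality between harmonic and arithmetic means,
\[ \E\sum_v\pi_{b,v}^2=\E\,\pi_{b,U_b}\le\frac1{(B-1)^2}\,\E\sum_{v\ne U_b}e^{\omega(W_{b,U_b}-W_{b,v})}=\frac{e^{2\omega^2}}{B-1}. \]
Hence
\[ \E Y=\E\ip{|u^{(3)}|}{\pi}\le eR\sqrt{P/(B-1)}=o(P\tau), \]
which proves \eqref{eq:blind2}.

Return to the original experiment. On $\Ev(n^{-\kappa})$, the truncation in the definition of $u$ is inactive, and
\[ |\ip{T-S}{\theta_j-\theta_i}|\le\sigma(\tau\sqrt P+2s\sqrt K)=o(P\tau^2). \]
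Together with \eqref{eq:lean} and \eqref{eq:blind2}, this shows that $\Ev(n^{-\kappa})$ implies $T\in A_I$ with $\Delta=P\tau^2/4$, apart from an event of vanishing probability. Since $\Delta/\sigma^2\asymp P\to\infty$, Lemma~\ref{lem:tilt} with $M=2$ gives $\prob_\Lambda(T\in A_I)\le\frac12+o(1)$.
\end{proof}

\section{Examples}
\label{S:examples}

\subsection{Empirical Bayes by marginal likelihood}

Classical empirical Bayes selects a member of a family $\{\Pi_\gamma\}$ by maximizing $m_\gamma(x)=\int L_x^\alpha\,d\Pi_\gamma$. \citet{mw} argued that this uses the data too indirectly. The next result supports their view: however rich the family, the method is subject to the same barrier as a fixed prior.

\begin{prop}
\label{prop:eb}
Let $\{\Pi_\gamma\}$ be any family of fixed priors with $\sup_\gamma m_\gamma(x)<\infty$ for all $x$. Suppose that $\hat\gamma(x)$ satisfies $\log m_{\hat\gamma(x)}(x)\ge\sup_\gamma\log m_\gamma(x)-\xi_n$. Then the $\alpha$-posterior of $\Pi_{\hat\gamma(x)}$ satisfies Condition~L with slack $\xi_n$. In particular, Theorems~\ref{thm:main}(b) and~\ref{thm:np}(b) apply to exact maximizers.
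\end{prop}

\begin{proof}
Given in the Appendix.
\end{proof}

\subsection{Penalized likelihood and variational Bayes}

Let $\pen:\RR^n\to(-\infty,\infty]$ be any function, not depending on the data, such that $\log L_x-\pen$ has a finite supremum for all $x$. This covers posterior modes, sieve maximum likelihood and model selection by information criteria.

\begin{prop}
\label{prop:pen}
An estimator that maximizes $\log L_x-\pen$ to within $\xi_n$ satisfies Condition~L with $\alpha=1$ and slack $\xi_n$. So does the mean of a distribution that maximizes the evidence lower bound to within $\xi_n$, for any fixed proper prior and any variational family on which that bound is not identically $-\infty$.
\end{prop}

\begin{proof}
Given in the Appendix.
\end{proof}

The conclusions of the theorems are unaffected if a procedure is changed on an event of vanishing probability. So they also apply when the optimization succeeds only with probability tending to one.

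\subsection{Admissible estimators}

The complete class theorem is the classical reason for restricting attention to Bayes rules. Under a computational constraint, the restriction can forfeit all the benefit of knowing $\Theta_n$.

\begin{prop}
\label{prop:adm}
In the setting of Theorem~\ref{thm:main}, the maximum squared-error risk of $\hat\theta_n$ over $\Theta_n$ is at most $r_n^2+o(1)$. Every tractable sequence of estimators that are admissible over $\Theta_n$ has maximum risk at least $\{1-o(1)\}n\sigma^2$.
\end{prop}

\begin{proof}
Given in the Appendix.
\end{proof}

\subsection{Empirical priors on a sieve}

The separation can be realized by a prior of the kind analyzed in Theorem~1 of \citet{mw}. Take $\sigma=1$, and let $r^2=r_n^2$ play the role of their $n\eps_n^2$. They work with a sieve $\mathcal S$, a fixed measure $\nu$ on it, and a data-dependent prior density $\pi_n$. Their proof uses three properties, for some constants $C>0$ and $p>1$.
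\begin{itemize}
\item The sieve approximates the truth: $\max_{\mathcal S}L_X\ge e^{-Cr^2}L_X(\theta^\star)$ with probability tending to one.
\item The local condition LP1: with probability tending to one, the prior gives mass at least $e^{-Cr^2}$ to $\{L_X\ge e^{-Cr^2}\max_{\mathcal S}L_X\}$.
\item The global condition GP1: $\int\{\E_{\theta^\star}\pi_n(\theta)^p\}^{1/p}\,\nu(d\theta)\le e^{Cr^2}$.
\end{itemize}
Fix an integer $\ell$ with $1\le\ell\le r^2$. Let $\mathcal S$ consist of the centers $\mu(h,y)$ of Section~\ref{SS:proof1} with their last $\ell$ coordinates left free, and let $\nu$ be counting measure times Lebesgue measure. The empirical prior sets $(h,y)=(\hat h,\hat y)$ and gives the free coordinates independent $\nm(X_j,1)$ distributions.

\begin{prop}
\label{prop:mw}
This sieve and empirical prior have the three properties above, uniformly over $\theta^\star\in\Theta_n$, and the posterior is tractable and concentrates at rate $r_n$. The posterior of the fixed uniform prior on the centers also concentrates at rate $r_n$, but under Condition~OW it is not tractable.
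\end{prop}

\begin{proof}
Given in the Appendix.
\end{proof}

This identifies the feature of their framework that matters for computation. By Proposition~\ref{prop:pen} and Theorem~\ref{thm:main}(b), no accurate estimator that maximizes the log-likelihood over a sieve to within $o(r^2/\log n)$ is tractable, whatever the sieve. So the prior cannot be centered at the exact sieve maximum likelihood estimator. But LP1 only asks for a log-likelihood within $O(r^2)$ of the maximum, and that is easy to achieve. Up to a logarithmic factor, the tolerance in LP1 is the smallest that allows polynomial-time computation in this problem.

\section{Conclusion}
\label{S:discuss}

Empirical priors have a benefit that no choice of fixed prior can reproduce. Bayes's formula ties together the answers given to different data sets, and maintaining these ties can be intractable when estimation itself is easy. Tempering, hierarchical modeling, marginal likelihood and penalization all keep the ties, in the form of Condition~L. Centering the prior at a preliminary estimate removes them. In the normal mean model, the resulting gap can span nearly the whole range between a parametric rate and no use of structure at all.

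Several questions remain open. Our parameter sets are cryptographic, and we do not know whether a similar gap occurs for a convex set or for a class already in statistical use. We do not know whether the exponent in Theorem~\ref{thm:np} is the worst possible, or whether a fixed compact class with a tractable polynomial rate can deny tractable posteriors every polynomial rate. Finally, Condition~L treats posterior sampling and likelihood maximization alike, so separating those two in the normal mean model would need a different argument.

\appendix

\section{Details for the examples}

\subsection{Proof of Proposition~\ref{prop:eb}}

Put $\Psi(x)=\sup_\gamma\log m_\gamma(x)$. Since $L_{x'}(\theta)=L_x(\theta)e^{\ip{\theta}{x'-x}/\sigma^2}$, the left side in Condition~L equals
\[ \log m_{\hat\gamma(x)}(x')-\log m_{\hat\gamma(x)}(x), \]
and this is at most $\Psi(x')-\Psi(x)+\xi_n$.

\subsection{Proof of Proposition~\ref{prop:pen}}

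For the first claim, apply Proposition~\ref{prop:eb} with $\alpha=1$ to the weighted point masses $\Pi_\gamma=e^{-\pen(\gamma)}\delta_\gamma$, over those $\gamma$ with $\pen(\gamma)<\infty$. For the second, the evidence lower bound of a distribution $q$ with mean $\gamma$ is
\[ \int\log L_x\,dq-\mathrm{KL}(q,\Pi_n)=\log L_x(\gamma)-\Bigl\{\frac{\operatorname{tr}\operatorname{Cov}(q)}{2\sigma^2}+\mathrm{KL}(q,\Pi_n)\Bigr\}. \]
Let $\pen(\gamma)$ be the infimum of the term in braces over members of the family with mean $\gamma$. If $q$ is within $\xi_n$ of the optimum, then its mean maximizes $\log L_x-\pen$ to within $\xi_n$.

\subsection{Proof of Proposition~\ref{prop:adm}}

Outside the event in \eqref{eq:round}, $\|\hat\theta_n-\theta^\star\|\le r_n$. In every case, the error in a header or name coordinate $j$ is at most $2|Z_j|+3\tau$, and the error in a payload coordinate is $O(n^2)$. So the fourth moment of $\|\hat\theta_n-\theta^\star\|$ is polynomially bounded. By the Cauchy--Schwarz inequality, the event in \eqref{eq:round} contributes $o(1)$ to the risk.

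For a normal mean in a compact set and squared error loss, every admissible estimator agrees almost everywhere with the posterior mean of a proper prior (\citealp{wald}; \citealp[Ch.~8]{berger}). After a change on a null set, it therefore satisfies Condition~L with $\xi_n=0$. If it is tractable, then by Theorem~\ref{thm:main}(b) its squared error exceeds $(1-\eps)n\sigma^2$ with $\prob_\Lambda$-probability tending to one, for every $\eps$. The risk bound follows.

\subsection{Proof of Proposition~\ref{prop:mw}}

Write $z=(h,y)\in\mathbb Z^{2m}$, let $z^\star$ index the cube containing $\theta^\star$, and let $\hat z=(\hat h,\hat y)$. Since $M\ge\log n$, for each constant $c>0$,
\begin{equation}
\label{eq:sum}
\sum_ze^{-cM^2\|z-z^\star\|^2}\le\Bigl(\sum_{l\in\mathbb Z}e^{-cM^2l^2}\Bigr)^{2m}=1+o(1).
\end{equation}
The first $2m$ coordinates alone put $\mu(z)$ at distance at least $M\|z-z^\star\|/2$ from $\theta^\star$.

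Let $R(z)=L_X\{\mu(z)\}/L_X(\theta^\star)$, and let $R_0(z)$ be the same ratio computed from the first $n-\ell$ coordinates. Because $\|\mu(z^\star)-\theta^\star\|\le r$, both $R(z^\star)$ and $R_0(z^\star)$ exceed $e^{-r^2}$ with probability tending to one. This gives the first property.

We have $\E R(z)^{1/2}=e^{-\|\mu(z)-\theta^\star\|^2/8}$, and similarly for $R_0$. By \eqref{eq:sum}, $\E\sum_zR_0(z)^{1/2}\le1+o(1)$, so $\max_zR_0(z)\le e^{r^2}$ with probability tending to one. With prior probability at least $\frac12$, the free coordinates are within squared distance $2\ell$ of the corresponding data. When also $\hat z=z^\star$, the likelihood is then at least $e^{-2r^2-\ell}\max_{\mathcal S}L_X$. This gives LP1.

For GP1, take $p=2$. Since $\hat z$ is independent of the last $\ell$ coordinates of $X$, the integral equals
\[ c_0^{\,\ell}\sum_z\prob_{\theta^\star}(\hat z=z)^{1/2},\qquad c_0=\int\{\E\,\varphi(v-Z_1)^2\}^{1/2}\,dv<\infty, \]
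where $\varphi$ is the standard normal density. A rounding error of $l\ne0$ steps in one coordinate requires noise of size at least $M|l|/4$ in that direction. Hence $\prob_{\theta^\star}(\hat z=z)\le e^{-M^2\|z-z^\star\|^2/32}$, and \eqref{eq:sum} gives GP1.

The posterior keeps $z=\hat z$ and gives the free coordinates independent $\nm(X_j,\frac12)$ distributions. It is tractable, and its squared distance from $\theta^\star$ is at most $3r^2$ with probability tending to one.

Finally, consider the uniform prior on the centers, and let $F=\{z:\|\mu(z)-\theta^\star\|>3r\}$. When $R(z^\star)\ge e^{-r^2}$, the square root of the posterior mass of $F$ is at most $e^{r^2/2}\sum_{z\in F}R(z)^{1/2}$. The expectation of this bound is at most
\[ e^{r^2/2-9r^2/16}\sum_ze^{-\|\mu(z)-\theta^\star\|^2/16}, \]
which tends to zero by \eqref{eq:sum}. This posterior therefore concentrates at rate $r_n$, and by Theorem~\ref{thm:main}(b) it is not tractable.

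\end{document}
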